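\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbC}{\mathbb{C}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\dbZ}{\mathbb{Z}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

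\begin{document}

\title{\bf Exponentially Many Stabilizability Intervals in\\
Stochastic Linear Quadratic Controls with\\ A Recursive Cost Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} An infinite horizon stochastic linear quadratic (LQ, for short) problem with a
recursive cost functional involves a discount rate $E$ and a scalar $F$, the coefficient of the martingale
integrand in the backward equation. Li and Yong solved this problem under weighted $L^2$-stabilizability.
We determine how disconnected the set of all $F$ with this property can be, for a fixed $E$ and a system with
$n$ states and one Brownian motion. Without control, the largest possible number of its intervals is of order
$n^2$. With any fixed positive number of inputs, it is $2^{\Theta(n)}$. The lower bound is attained with a single
input acting only on the drift, the size of the coefficients being unrestricted. When the number of inputs may
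grow, it is NP-hard to decide exactly whether the set is nonempty. In that case there are also systems of size
polynomial in $k$, weighted $L^2$-stabilizable for all $F\in[0,1]$, for which a stabilizer that is piecewise
rational in $F$ needs a degree or a number of pieces exponential in $k$.

\medskip

\noindent{\bf Keywords.} Linear quadratic control, recursive cost functional, weighted $L^2$-stabilizability,
algebraic Riccati equation, connected components, lower bounds.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E15, 93E20, 49N10, 14P25, 68Q17.

\section{Introduction.}

Let $W(\cdot)$ be a one-dimensional standard Brownian motion on a complete probability space
$(\Omega,\mathcal F,\mathbb P)$. For $A,C\in\dbR^{n\times n}$ and $B,D\in\dbR^{n\times m}$, consider the
{\it state equation}
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX(s)=[AX(s)+Bu(s)]ds+[CX(s)+Du(s)]dW(s),\qquad s\ges0,\\[1mm]
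X(0)=x.
\end{array}\right.
\end{equation}
We write $[A,C;B,D]$ for this system, and $[A,C]$ if there is no control ($m=0$). Let $f(x,u)$ be a positive
definite quadratic form. The {\it recursive cost functional} is the initial value $Y(0)$ of the backward
stochastic differential equation (BSDE, for short)
\[
dY(s)=[EY(s)+FZ(s)-f(X(s),u(s))]ds+Z(s)dW(s),\qquad s\ges0,
\]
where $E\ges0$ and $F$ are constants. As in \cite{LY2}, it is understood through the representation
\begin{equation}\label{cost}
J(x;u(\cdot))=\dbE\int_0^\infty\mu(s)f(X(s),u(s))ds,\qquad\mu(s)=e^{-Es-\frac12F^2s-FW(s)}.
\end{equation}
A matrix $\Theta\in\dbR^{m\times n}$ is a {\it weighted $L^2$-stabilizer}, or a {\it stabilizer at $F$}, if the
feedback $u=\Theta X$ gives
\[
\dbE\int_0^\infty\mu(s)|X(s)|^2ds<\infty,\qquad\forall x\in\dbR^n.
\]
We keep $E$ and the system fixed, and introduce the {\it stabilizability domain}
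\begin{equation}\label{domain}
\sD\equiv\sD[A,C;B,D]=\big\{F\in\dbR\bigm|[A,C;B,D]\hbox{ has a stabilizer at }F\big\}.
\end{equation}
This set is open, so its connected components are open intervals. Let $\cN(n,m)$ be the supremum of the number
of components over all systems with $n$ states and $m$ inputs. It does not depend on $E$.

\medskip

Recursive criteria go back to Duffie--Epstein \cite{DE}. The corresponding LQ problem was treated by Li--Yong
in a finite horizon \cite{LY1} and in an infinite horizon \cite{LY2}; see Ma--Liu--Meng \cite{MLM} for a finite
horizon theory with jumps and random coefficients. In \cite{LY2}, weighted $L^2$-stabilizability was introduced
and reduced to the $L^2$-stabilizability of a modified system, and for this reason it was regarded as easy to
check. By that reduction and \cite[Theorem 3.3.5]{SY}, $\sD$ is exactly the set of those $F$ for which every
initial state admits a control of finite cost. For a given $F$, one can use the Riccati and matrix inequality
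criteria of \cite{WW,AZ,SY}, or the recent results of Sun \cite{Sun} and Sun--Yuan--Zuo \cite{SYZ}. These do not
say how the answer changes with $F$. Since $F$ describes the preference of the controller and is seldom known
exactly, one would like to improve the criterion of \cite{LY2} to a description of the whole set $\sD$. For
$n=1$ and $m=0$, for example, $\sD$ is given by the single linear inequality $2A+C^2-2FC<E$.

\medskip

The deterministic theory suggests that a short description should exist. The values of a scalar parameter for
which a matrix pencil is stable form $O(n^2)$ intervals, whose endpoints are zeros of one determinant; see
Saydy--Tits--Abed \cite{STA}, Zhang--Tsiotras--Lanzon \cite{ZTL} and Gryazina--Polyak \cite{GP}. The classical
NP-hardness results for robust stability \cite{Nem,PR} (see also \cite{BT}), and the exponentially many
components of stabilizing decentralized gains found by Feng--Lavaei \cite{FL}, all use an unbounded number of
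parameters. Outside control theory, one parameter is known to be enough for such phenomena: see Murty \cite{Mu}
for parametric linear programs and Plaisted \cite{Pl} for sparse polynomials. In our problem, however, we are not
free to choose how the parameter enters. It only adds a constant drift to the one Brownian motion that drives
every coordinate.

\medskip

In the current paper, we show that there is no short description by intervals once a control is present, and we
find the true order of $\cN(n,m)$ for each fixed $m$. Namely, with an absolute constant $c>0$ and for all large $n$,
\begin{equation}\label{main}
\lfloor n/4\rfloor^2+1\les\cN(n,0)\les\frac{n(n+1)}2+1,\qquad\quad2^{cn}\les\cN(n,m)\les11^{6mn}\quad(m\ges1).
\end{equation}
The first pair of bounds follows the deterministic theory and is included for comparison. The second pair is our
main result (Theorem \ref{thm-main}). Its lower bound holds with $m=1$ and $D=0$, with no restriction on the size
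of the coefficients. We know of no earlier bound for this quantity. We then allow $m$ to grow, and keep the bit
size of the system polynomial. In that class, $\sD$ can reproduce the truth table of any Boolean circuit, so that
deciding $\sD\ne\varnothing$ is NP-hard and deciding $[0,1]\subseteq\sD$ is coNP-hard. Moreover, even when
$[0,1]\subseteq\sD$, there may be no stabilizer that is piecewise rational in $F$ with subexponential degree and
number of pieces. This should be compared with Bliman's theorem \cite{Bl}, by which strict linear matrix
inequalities that are solvable on a compact parameter set have polynomial solutions.

\medskip

The construction borrows several known devices: parallel sums \cite{AD}, the approximation of maxima by sums on
a logarithmic scale \cite{Vi}, repeated folding of an interval (as in \cite{Te}), and the simulation of circuits
by pairs of complementary monotone quantities, together with repeated squaring (compare \cite{TV,EY}). The work
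lies in realizing them with one Brownian motion and one input, and in making them respond to $F$.

\section{Weighted $L^2$-Stabilizability and Upper Bounds}

Let $\dbS^n$ be the space of symmetric $(n\times n)$ matrices, and let $\nu=n(n+1)/2$ be its dimension. For a
quadratic form $V(x)=\lan Px,x\ran$ with $P\in\dbS^n$, set
\begin{equation}\label{G}
\cG V(x,u)=2\lan Px,Ax+Bu\ran-2F\lan Px,Cx+Du\ran+\lan P(Cx+Du),Cx+Du\ran-E\lan Px,x\ran.
\end{equation}
By It\^o's formula, the drift of $\mu V(X)$ is $\mu\,\cG V(X,u)$. Define a linear operator $\cL_{F,\Theta}$ on
$\dbS^n$ by $\lan(\cL_{F,\Theta}P)x,x\ran=\cG V(x,\Theta x)$, and write $\cL_F=\cL_{F,0}$. Under $u=\Theta X$,
\[
\dbE\big[\mu(s)\lan PX(s),X(s)\ran\big]=\lan(e^{s\cL_{F,\Theta}}P)x,x\ran.
\]
Note that $\cL_{F,\Theta}$ is the usual closed-loop Lyapunov operator of $[A-FC-\frac E2I,C;B-FD,D]$. Thus we
have the following known result (see \cite[Proposition 3.2]{LY2}, \cite[Theorems 3.2.3 and 3.3.5]{SY}, or
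\cite[Lemmas 2.4 and 2.5]{Sun}).

\begin{lemma}\label{known}
{\rm(i)} The following are equivalent: $\Theta$ is a stabilizer at $F$; $\cL_{F,\Theta}P<0$ for some $P>0$; all
eigenvalues of $\cL_{F,\Theta}$ have negative real parts. In this case, under $u=\Theta X$,
\begin{equation}\label{rep}
\dbE\int_0^\infty\mu(s)\lan\Lambda X(s),X(s)\ran ds=-\lan(\cL_{F,\Theta}^{-1}\Lambda)x,x\ran,
\qquad\forall\Lambda\in\dbS^n.
\end{equation}

{\rm(ii)} Let $\mathcal S_F(P)=(B-FD)^\top P+D^\top PC$. Then $F\in\sD$ if and only if the algebraic Riccati
equation (ARE, for short)
\begin{equation}\label{ARE}
\cL_FP+I-\mathcal S_F(P)^\top(I+D^\top PD)^{-1}\mathcal S_F(P)=0
\end{equation}
has a solution $P>0$.
\end{lemma}

By \eqref{rep}, for any stabilizer $\Theta$ and any quadratic form $V$,
\begin{equation}\label{dynkin}
-V(x)=\dbE\int_0^\infty\mu(s)\,\cG V(X(s),\Theta X(s))ds.
\end{equation}
Consequently,
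\begin{equation}\label{obstruction}
\cG V\ges0\hbox{ everywhere and }V(x)>0\hbox{ for some }x\quad\Longrightarrow\quad F\notin\sD.
\end{equation}
We also observe that
\begin{equation}\label{clopen}
P\ges0\hbox{ and }\cL_{F,\Theta}P<0\quad\Longrightarrow\quad P>0,
\end{equation}
because $P\ges0$ and $Px=0$ give $\cG V(x,\Theta x)\ges0$.

\begin{remark}\label{reductions}
(i) In \eqref{G}, $E$ appears only through $A-\frac E2I$. Hence, {\it in all the proofs we take $E=0$}. For
another $E$, one adds $\frac E2I$ to the matrix $A$ constructed.

(ii) Let $E=0$, $\lambda>0$ and $F_*\in\dbR$. By \eqref{G}, the domain of
$[\lambda^2A+F_*\lambda C,\lambda C;\lambda^2B+F_*\lambda D,\lambda D]$ is $F_*+\lambda\sD$.

(iii) If a decoupled uncontrolled system $[A',C']$ is appended to $[A,C;B,D]$, the domain becomes
$\sD[A,C;B,D]\cap\sD[A',C']$. Indeed, the new coordinates do not feel the control, and they stay at zero if they
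start there. The scalar systems $[-1,0]$, $[-\frac12,1]$ and $[-\frac32,-1]$ have domains $\dbR$, $(0,\infty)$ and
$(-\infty,1)$, respectively. Using the first one, and adding zero columns to $B$ and $D$, we see that $\cN(n,m)$
is nondecreasing in $n$ and in $m$.
\end{remark}

We first look at uncontrolled systems. The upper bound below is the determinant argument of \cite{STA,ZTL}. The
example uses instability at crossings of frequencies, which is familiar in rotor dynamics \cite{Ki}.

\begin{proposition}\label{uncontrolled}
It holds that $\lfloor n/4\rfloor^2+1\les\cN(n,0)\les\nu+1$. For $m=0$ and rational data, both
$\sD\ne\varnothing$ and $[0,1]\subseteq\sD$ can be decided in polynomial time.
\end{proposition}

\begin{proof}
The polynomial $\Delta(F)=\det\cL_F$ has degree at most $\nu$ and has no zero in $\sD$. On $\{\Delta\ne0\}$, the
matrix $P(F)=-\cL_F^{-1}I$ is continuous. By Lemma \ref{known} and \eqref{clopen}, the conditions $F\in\sD$,
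$P(F)>0$ and $P(F)\ges0$ are equivalent there. Hence $\sD$ is a union of components of $\{\Delta\ne0\}$, which
gives the upper bound. For the last assertion, compute $\Delta$, isolate its real zeros, compare them with $0$ and
$1$, and test $P(F)>0$ at one rational point of each component.

For the lower bound we may assume $n=4k$ with $k\ges1$. Let $\mathbf J$ be the $(k\times k)$ matrix of ones. On
$\dbC^{2k}=\dbR^n$, consider
\[
H(F)=\ii\varpi\,\mathrm{diag}(k,2k,\dots,k^2,F,F+1,\dots,F+k-1)
+\begin{pmatrix}-I&2\mathbf J\\2\mathbf J&-I\end{pmatrix}\equiv H(0)+FH_1.
\]
Let $\varpi\to\infty$. By first order perturbation theory, the real parts of the eigenvalues of $H(F)$ tend to
the eigenvalues of the compressions of the second matrix to the eigenspaces of the diagonal one. If
$F\in\dbZ+\frac12$, all these limits are $-1$. If $F\in\{1,\dots,k^2\}$, exactly two diagonal entries coincide,
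and the corresponding compression has the eigenvalue $1$. Fix $\varpi$ so large that $H(F)$ is stable for
$F=\frac12,\frac32,\dots,k^2+\frac12$, and has an eigenvalue with positive real part for $F=1,\dots,k^2$. With
$A=\e H(0)$ and $C=-\e H_1$,
\[
\e^{-1}\cL_FP=PH(F)+H(F)^\top P+\e H_1^\top PH_1.
\]
Thus, for small $\e>0$, $\sD$ contains these $k^2+1$ half-integers and none of the integers between them.
\end{proof}

For controlled systems we use Milnor's theorem \cite{Mi}: {\it the common zero set in $\dbR^J$ of finitely many
polynomials of degree at most $d$ has at most $d(2d-1)^{J-1}$ connected components.} Applied directly to the ARE,
it gives only $2^{O(n^2)}$. We therefore eliminate $P$ first.

\begin{proposition}\label{upper}
For all $n,m\ges1$, it holds that $\cN(n,m)\les11^{6mn}$.
\end{proposition}

\begin{proof}
The set $\sD$ depends on $(B,D)$ only through the range of $\binom BD$, so we may assume $m\les2n$. We may also
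assume that there is a stabilizer $\Theta_0$ at some point. Replacing $(A,C)$ by $(A+B\Theta_0,C+D\Theta_0)$ does
not change $\sD$, and makes $\Delta(F)=\det\cL_F$ a nonzero polynomial. Since $\sD$ is open, it has no more
components than $\sD'=\sD\cap\{\Delta\ne0\}$.

Let $\mathcal Z$ be the set of all $(F,\zeta,\Theta,\Sigma)\in\dbR\times\dbR\times\dbR^{m\times n}\times\dbS^m$
such that
\begin{equation}\label{Z}
\zeta\Delta(F)=1,\qquad\Sigma=I+D^\top PD,\qquad\Sigma\Theta+\mathcal S_F(P)=0,
\end{equation}
where $P$ stands for $\zeta\,\mathrm{adj}(\cL_F)(\Theta^\top\Sigma\Theta-I)$. On $\mathcal Z$ we have
$\cL_FP=\Theta^\top\Sigma\Theta-I$, and hence
\[
\cL_{F,\Theta}P=\cL_FP+\mathcal S_F(P)^\top\Theta+\Theta^\top\mathcal S_F(P)+\Theta^\top D^\top PD\Theta
=-I-\Theta^\top\Theta<0.
\]
By \eqref{clopen}, $\mathcal Z_+=\mathcal Z\cap\{P>0\}$ is both open and closed in $\mathcal Z$. Its projection
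to the $F$-axis is contained in $\sD'$ by Lemma \ref{known}(i), and contains $\sD'$ by Lemma \ref{known}(ii).
Thus $\sD'$ has no more components than $\mathcal Z$.

The equations \eqref{Z} have degree at most $\nu\les n^2$ in $F$, and total degree at most $4$ in the other
variables. As in \cite{PS}, replace $F$ by the $2n$ variables $\alpha_i=F^i$ and $\beta_i=F^{in}$,
$1\les i\les n$, subject to
\[
\alpha_{i+1}=\alpha_1\alpha_i,\qquad\beta_1=\alpha_n,\qquad\beta_{i+1}=\beta_1\beta_i.
\]
Every power $F^j$ with $j\les n^2$ is a product of at most two of them. Hence $\mathcal Z$ is homeomorphic to a
set defined by equations of degree at most $6$ in $2n+1+mn+\frac{m(m+1)}2\les5mn+1$ variables. It has at most
$6\cdot11^{5mn}$ components.
\end{proof}

\section{A Realization}

In this section, we describe a class of systems for which stabilizability can be read off from scalar inequalities.

\begin{definition}
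A {\it network} is a finite directed graph, with multiple edges allowed, in which every node has an outgoing
edge. Each node $i$ carries a sign $\sigma_i\in\{-1,0,1\}$. Each edge $e$ carries a pair of rational numbers
$(a_e,b_e)$, and its end node is denoted by $j(e)$. For a vector $p=(p_i)$ of positive numbers, put
\[
q_i(p;y,u)=\sum_{e\ {\rm leaving}\ i}p_{j(e)}(a_ey+b_eu)^2,\qquad T_i(p)=\min_{u\in\dbR}q_i(p;1,u),\qquad
r_i=1+\frac{\sigma_iF}2.
\]
We call $T_i$ the {\it gate} of the node $i$. The number of edges is denoted by $N$.
\end{definition}

Throughout Sections 3 and 4, the numbers $F$, $\eta$ and $\theta$ are related by
\begin{equation}\label{eta}
0\les F\les\eta\les1,\qquad\eta>0,\qquad\theta=e^{\eta/(10N)}.
\end{equation}
The parameter $F$ necessarily disturbs every coordinate that receives noise. The next result confines this
disturbance to the factor $\theta$, which is much closer to $1$ than the intended factors $1\pm F/2$ when $\eta=F$.

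\begin{proposition}\label{realization}
From a network one can compute, in polynomial time, a rational system $[A,C;0,D]$ with $n\les6N$, having one
input $u_i$ and one distinguished state coordinate $y_i$ for each node $i$, with the following property. For any
$F,\eta$ as in \eqref{eta} and any positive vector $p$, there are positive definite quadratic forms $V^\pm$ and a
$\delta>0$ such that, for all $(x,u)$,
\begin{align}
\cG V^+(x,u)&\les-\delta|x|^2+\sum_i\big[\theta q_i(p;y_i,u_i)-r_ip_iy_i^2\big],\label{V+}\\
\cG V^-(x,u)&\ges\sum_i\big[\theta^{-1}q_i(p;y_i,u_i)-r_ip_iy_i^2\big].\label{V-}
\end{align}
Moreover, the state splits into blocks $x_i$, one for each node, such that $y_i$ is a coordinate of $x_i$, and
$V^\pm$ are sums of forms in the separate blocks.
\end{proposition}

\begin{proof}
Let $M=1000N^2$, $\phi=F/M$, $\e=\eta/M$ and $\rho=e^{100\e}$. Then $0\les\phi\les\e\les10^{-3}$ and
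$\rho^N=\theta$. Set
\[
A_0=\begin{pmatrix}-\frac12&1&0\\-1&0&1\\0&-1&0\end{pmatrix},\qquad
G=\begin{pmatrix}3&-1&-1\\-1&\frac92&-\frac12\\-1&-\frac12&\frac72\end{pmatrix}.
\]
One checks that $A_0+A_0^\top=-\mathrm{diag}(1,0,0)$, $GA_0+A_0^\top G=-I$ and $I\les G\les6I$.

\smallskip

{\it Step 1. One cell.} A cell of sign $\sigma$ has a state $x=(y,x',x'')\in\dbR^3$ and an incoming signal
$z=(z',z'')\in\dbR^2$. Its equation is
\[
dx=M^2\omega A_0x\,ds+Mw\,dW,\qquad w=(\varsigma y,z',z''),\qquad\varsigma=\frac{\sigma M}4,\qquad
\omega=1+\varsigma^2.
\]
For $P\in\dbS^3$, the expression \eqref{G} for $\lan Px,x\ran$ equals $M^2H_P$, where
\[
H_P=2\omega\lan Px,A_0x\ran-2\phi\lan Px,w\ran+\lan Pw,w\ran.
\]
Let $r=1+2\varsigma\phi=1+\sigma F/2\ges\frac12$. Then $H_I=-ry^2+|z|^2-2\phi(x'z'+x''z'')$, so that
\[
\big|H_I+ry^2-|z|^2\big|\les\e(|x|^2+|z|^2).
\]
Since $|w|^2\les\omega(y^2+|z|^2)$, we also have
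\[
H_{G/\omega}\les-|x|^2+\omega^{-1}\big(6\phi^2|x|^2+12|w|^2\big)\les-\tfrac34|x|^2+12(y^2+|z|^2).
\]
Therefore,
\begin{align*}
H_I+2\e H_{G/\omega}&\les-\tfrac\e2|x|^2-(1-50\e)ry^2+(1+25\e)|z|^2,\\
H_I-2\e H_{G/\omega}&\ges-(1+50\e)ry^2+(1-25\e)|z|^2.
\end{align*}
The matrices $P^\pm=(I\pm2\e G/\omega)/(1\mp50\e)$ are positive definite. Both $\frac{1+25\e}{1-50\e}$ and
$\frac{1+50\e}{1-25\e}$ are at most $\rho$. Hence
\begin{equation}\label{cell}
H_{P^+}\les-\tfrac\e2|x|^2-ry^2+\rho|z|^2,\qquad H_{P^-}\ges-ry^2+\rho^{-1}|z|^2.
\end{equation}

{\it Step 2. Connecting the cells.} Let $e_1,\dots,e_d$ be the edges ending at the node $j$. The block $x_j$
consists of cells $x_{j,l}$, $1\les l\les\max\{d,1\}$, with first coordinates $y_{j,l}$. The first cell has sign
$\sigma_j$, the others have sign $0$, and $y_j=y_{j,1}$. The signal entering the cell $(j,l)$ is
\[
z'=a_{e_l}y_i+b_{e_l}u_i,\qquad z''=y_{j,l+1},
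\]
where $i$ is the node that $e_l$ leaves. We put $z'=0$ if $d=0$, and $z''=0$ in the last cell. There are at most
$2N$ cells, and the resulting system does not depend on $F$, $\eta$ or $p$. Define
\[
V^\pm(x)=M^{-2}\sum_{j,l}\rho^{\pm(l-1)}p_j\lan P^\pm_{j,l}x_{j,l},x_{j,l}\ran,
\]
where $P^\pm_{j,l}$ are the matrices of Step 1 for the cell $(j,l)$. When we add up the inequalities \eqref{cell}
with these weights, the terms in $y_{j,l}^2$ with $l\ges2$ cancel. The term $(a_{e_l}y_i+b_{e_l}u_i)^2$ gets the
weight $\rho^{\pm l}p_j$, and $l\les N$. This gives \eqref{V+} and \eqref{V-}.
\end{proof}

\begin{definition}
A network {\it accepts} $F\in[0,1]$ if, for some $\eta$ as in \eqref{eta} and some positive $p$, one has
$\theta T_i(p)\les r_ip_i$ for all $i$. It {\it rejects} $F$ if, for some such $\eta$ and $p$, one has
$\theta^{-1}T_i(p)\ges r_ip_i$ for all $i$.
\end{definition}

Suppose that $F$ is accepted, and let $\kappa_i$ minimize $q_i(p;1,\cdot)$. Under the feedback $u_i=\kappa_iy_i$,
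\eqref{V+} gives $\cG V^+\les-\delta|x|^2$. If $F$ is rejected, then $\cG V^-\ges0$, because
$q_i(p;y,u)\ges T_i(p)y^2$. By Lemma \ref{known} and \eqref{obstruction}, we obtain the following.

\begin{corollary}\label{accept}
The domain of the system in Proposition \ref{realization} contains every accepted value and no rejected value.
\end{corollary}

That system has many inputs. We now let the blocks rotate at different speeds, so that one input can serve all
of them.

\begin{proposition}\label{single}
Let a network with $N$ edges be given, together with finitely many values of $F$, each of which is accepted or
rejected. Then there is a system with $n\les14N$, $m=1$ and $D=0$ whose domain contains the accepted ones and
none of the rejected ones.
\end{proposition}

\begin{proof}
Number the nodes $1,2,\dots$, and let $\gamma,\varpi>0$. Take the system of Proposition \ref{realization} with
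complex states. Replace each input $u_j$ by a new state $v_j\in\dbC$, add the drift $\ii j\varpi x_j$ to the
equation for $x_j$, and let
\[
dv_j=[\ii j\varpi v_j+\gamma(u-v_j)]ds,
\]
where $u\in\dbR$ is the only input. As a real system, it has dimension at most $12N+2N$, and $D=0$. Its operator
\eqref{G} is $\cG=\cG^0+\varpi\cR$. Here $\cG^0$ corresponds to $\varpi=0$, and $\cR$ is differentiation along
the flow $(x_j,v_j)\mapsto e^{\ii js}(x_j,v_j)$.

Extend $V^\pm$ by $V^\pm(x)=V^\pm(\mathrm{Re}\,x)+V^\pm(\mathrm{Im}\,x)$. These are sums of Hermitian forms in
the separate blocks, so $\cR V^\pm=0$. Further, \eqref{V+} and \eqref{V-} apply to the real and the imaginary
parts of $(x,v)$. At a rejected value we thus have $\cG V^-\ges0$, and \eqref{obstruction} applies for all
$\gamma$ and $\varpi$.

Now let $F$ be accepted, with $\kappa_j$ as above. Put
\[
\xi_j=v_j-\kappa_jy_j,\qquad u=\sum_l\kappa_l(y_l+\bar y_l),\qquad
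\chi=2\,\mathrm{Re}\sum_j\bar\xi_j(u-\kappa_jy_j).
\]
Since $u-v_j=-\xi_j+(u-\kappa_jy_j)$, there is a $K>0$, independent of $\gamma$ and $\varpi$, such that under
this feedback
\[
\cG^0V^+\les-\tfrac\delta2|x|^2+K|\xi|^2,\qquad
\cG^0|\xi|^2\les K(|x|^2+|\xi|^2)-2\gamma|\xi|^2+\gamma\chi.
\]
Let $\beta=\delta/(4K)$ and $V=V^++\beta|\xi|^2$. Then $V$ is positive definite, $\cR V=0$, and for all large
$\gamma$,
\[
\cG^0V\les-\tfrac\delta4(|x|^2+|\xi|^2)+\beta\gamma\chi.
\]
Fix one $\gamma$ for which this holds at all the given accepted values. The form $\chi$ is the real part of a
linear combination of the products $\bar\xi_jy_l$ with $l\ne j$, and $\bar\xi_j\bar y_l$. These are
eigenfunctions of $\cR$ with the nonzero eigenvalues $\ii(l-j)$ and $-\ii(l+j)$. Hence $\beta\gamma\chi=\cR U$
for a real quadratic form $U$ independent of $\varpi$, and
\[
\cG(V-\varpi^{-1}U)=\cG^0V-\beta\gamma\chi-\varpi^{-1}\cG^0U
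\les-\tfrac\delta4(|x|^2+|\xi|^2)-\varpi^{-1}\cG^0U.
\]
For all large $\varpi$, the right-hand side is negative definite and $V-\varpi^{-1}U$ is positive definite, at
each of the finitely many accepted values. Lemma \ref{known} completes the proof.
\end{proof}

\section{A Translation}

We are going to translate piecewise linear functions of
\[
t=\log_2(1/F)\in[0,\infty]
\]
into networks. We write $\vee$ and $\wedge$ for maximum and minimum.

\begin{definition}
A {\it program of length $\ell$} is a sequence of real functions $\psi_0=0,\psi_1,\dots,\psi_\ell$ of
$t\in[0,\infty]$ in which each $\psi_h$, $h\ges1$, is obtained from earlier members $\psi',\psi''$ by one of the
following steps:
\[
{\rm(a)}\ -\psi';\qquad{\rm(b)}\ \psi'\vee\psi'';\qquad{\rm(c)}\ \psi'+a,\ \ a\in2\dbZ;\qquad
{\rm(d)}\ \psi'+(t\wedge2^j),\ \ j\in\{0,1,\dots\}.
\]
A step (d) has weight $j+1$, and the other steps have weight $1$. The {\it weight} of the program is the sum of
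these numbers, and its {\it output} is $\psi_\ell$.
\end{definition}

A minimum, or a subtraction of $t\wedge2^j$, takes a bounded number of steps.

Let us list the gates to be used. Two edges with the pairs $(1,0),(1,0)$ give the sum $p'+p''$. Two edges with
the pairs $(0,1),(1,-1)$ give the parallel sum
\[
p':p''=\min_u\big[p'u^2+p''(1-u)^2\big]=\Big(\frac1{p'}+\frac1{p''}\Big)^{-1}.
\]
Repeating each edge $d$ times multiplies a gate by $d$, and multiplying all its pairs by $\lambda$ multiplies it
by $\lambda^2$. Thus $2^ap'$ ($a$ even), $3p'$, $p'/3$, $(p'+p'')/2$ and $2(p':p'')$ are gates with at most four
edges. All nodes have sign $0$ unless we say otherwise.

\begin{proposition}\label{translation}
For any program, one can construct a network with a root node $0$, whose outgoing edges are left unspecified, and
with marked nodes $i_h^\pm$, $0\les h\les\ell$. The number of specified edges is at most an absolute constant
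times the weight. Whatever the edges leaving the root are, the following holds. For each $F\in[0,1]$ there is an
$\eta$ as in \eqref{eta} such that, for each $\vartheta\in\{\theta,\theta^{-1}\}$, the equations
\begin{equation}\label{equations}
p_0=1,\qquad r_ip_i=\vartheta T_i(p)\quad(i\ne0)
\end{equation}
have a positive solution whose entries $p_h^\pm$ at the marked nodes satisfy
\begin{equation}\label{error}
\big|\log_2p_h^\pm\mp\psi_h(t)\big|\les4h,\qquad0\les h\les\ell.
\end{equation}
All the numbers $a_e,b_e$ belong to a fixed finite set, except for the numbers $2^{\pm a/2}$ coming from steps
{\rm(c)}.
\end{proposition}

\begin{proof}
Write $\epsilon_j=2^{-2^j}$. Let $j_*$ be the largest index in a step (d), or $0$ if there is none, and take
$\eta=F\vee\epsilon_{j_*}$. Note that $|\log_2\vartheta|\les1$. Let $i_0^\pm$ be the root. We add nodes step by
step, and show that each step increases the error in \eqref{error} by at most $4$.

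For (a), exchange the two marked nodes of $\psi'$. For (b), the new plus node has as its gate the sum of the two
old plus entries, and the new minus node has the parallel sum of the two old minus entries. A sum is within a
factor $2$ of the maximum, and a parallel sum is within a factor $2$ of the minimum. So the error grows by at
most $2$. For (c), use the gates that multiply by $2^a$ and by $2^{-a}$. The error grows by at most $1$.

For (d), let $\lambda=F\vee\epsilon_j=2^{-(t\wedge2^j)}$, so that $\eta\les\lambda\les1$. Given an existing entry
$p'$, we have to produce $p'/\lambda$ on the plus side and $\lambda p'$ on the minus side, each within a factor
$16$. On each side, introduce new nodes $\mathsf o$, $\mathsf s$ and $\mathsf a_l,\mathsf b_l$, $0\les l\les j$.
The node $\mathsf o$ will be the marked one. Let
\[
T_{\mathsf a_0}=3p_{\mathsf o},\qquad T_{\mathsf b_0}=\frac{p_{\mathsf o}}3,\qquad
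T_{\mathsf a_{l+1}}=\frac{p_{\mathsf a_l}+p_{\mathsf b_l}}2,\qquad
T_{\mathsf b_{l+1}}=2(p_{\mathsf a_l}:p_{\mathsf b_l}).
\]
This is the classical arithmetic-harmonic mean iteration. The numbers $g_l=\frac{1+\epsilon_l}{1-\epsilon_l}$
satisfy $g_0=3$ and $g_{l+1}=(g_l+g_l^{-1})/2$. Hence \eqref{equations} at these nodes reads
\[
p_{\mathsf a_l}=\vartheta^{l+1}g_l\,p_{\mathsf o},\qquad p_{\mathsf b_l}=\vartheta^{l+1}g_l^{-1}p_{\mathsf o}.
\]
We close the loop as follows:
\[
\begin{array}{llll}
\hbox{plus side:}&\sigma_{\mathsf s}=1,&T_{\mathsf s}=p_{\mathsf b_j},&T_{\mathsf o}=p'+p_{\mathsf s};\\[1mm]
\hbox{minus side:}&\sigma_{\mathsf s}=-1,&T_{\mathsf s}=p_{\mathsf a_j},&T_{\mathsf o}=p':p_{\mathsf s}.
\end{array}
\]
Put $w_\pm=\ln g_j\pm\ln(1\pm F/2)\mp(j+3)\ln\vartheta$. After $p_{\mathsf s}$ is eliminated, the equation at
$\mathsf o$ becomes
\[
p_{\mathsf o}=\vartheta p'+e^{-w_+}p_{\mathsf o}\quad\hbox{(plus side)},\qquad
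\frac1{p_{\mathsf o}}=\frac1{\vartheta p'}+\frac{e^{-w_-}}{p_{\mathsf o}}\quad\hbox{(minus side)}.
\]
Since $\epsilon_j\les\frac12$, $F\les1$ and $j+3\les N$, we have
\[
2\epsilon_j\les\ln g_j\les3\epsilon_j,\qquad\frac F3\les\pm\ln\Big(1\pm\frac F2\Big)\les F,\qquad
(j+3)|\ln\vartheta|\les\frac\lambda{10}.
\]
Therefore $\lambda/5\les w_\pm\les5\lambda$, and $\lambda/8\les1-e^{-w_\pm}\les8\lambda$. The solutions
$p_{\mathsf o}=\vartheta p'(1-e^{-w_\pm})^{\mp1}$ are thus positive, and within a factor $16$ of
$\lambda^{\mp1}p'$.
\end{proof}

Now give the root the gate $T_0=p_\ell^-$. If $\psi_\ell(t)\ges4\ell+1$, the solution with $\vartheta=\theta$
satisfies $\theta T_0\les1=r_0p_0$. If $\psi_\ell(t)\les-4\ell-1$, the solution with $\vartheta=\theta^{-1}$
satisfies $\theta^{-1}T_0\ges1$. Hence, we have

\begin{corollary}\label{sign}
With $T_0=p_\ell^-$, the network accepts $F=2^{-t}$ if $\psi_\ell(t)\ges4\ell+1$, and rejects it if
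$\psi_\ell(t)\les-4\ell-1$.
\end{corollary}

\section{The Number of Intervals}

Let $k\ges1$, let $L\ges32$ be a power of $2$, and put $c_l=2^lL$. We fold the interval $[0,c_k]$ repeatedly:
\begin{equation}\label{fold}
\tau_k=t\wedge c_k,\qquad\tau_l=\tau_{l+1}\wedge(2c_l-\tau_{l+1}),\qquad l=k-1,\dots,0.
\end{equation}
By downward induction,
\begin{equation}\label{dist}
\tau_l(t)=\mathrm{dist}(t,2c_l\dbZ),\qquad0\les t\les c_k.
\end{equation}
In particular, the function $\psi=\frac L2-\tau_0$ satisfies
\begin{equation}\label{alternate}
\psi(jL)=(-1)^j\frac L2,\qquad j=0,1,\dots,2^k.
\end{equation}
In all the programs below, the length $\ell$ does not depend on $L$. We may therefore always choose
\begin{equation}\label{L}
L=\hbox{the least power of $2$ with }L\ges32(\ell+1).
\end{equation}
We can now state and prove our main result.

\begin{theorem}\label{thm-main}
There are absolute constants $c>0$ and $n_0$ such that
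\[
2^{cn}\les\cN(n,m)\les11^{6mn},\qquad n\ges n_0,\quad m\ges1.
\]
More precisely, for any $E\ges0$, any nonempty open interval $\mathcal I$ and any $n\ges n_0$, there is a system
$[A,C;B,0]$ with $n$ states and one input such that at least $2^{cn}$ components of $\sD$ lie in $\mathcal I$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}. By \eqref{fold}, $\psi$ is the output of a program of length
$\ell=O(k)$ with a single step (d), whose index is $k+\log_2L$. By \eqref{L}, its weight is $O(k)$. By
\eqref{alternate} and Corollary \ref{sign}, a network with $O(k)$ edges accepts $2^{-jL}$ for even $j$ and
rejects it for odd $j$, $0\les j\les2^k$. Proposition \ref{single} gives a system with $m=1$, $D=0$ and at most
$K_0k$ states, $K_0$ being an absolute constant, whose domain contains $2^{-jL}$ for these even $j$ and not for
these odd $j$. The even $j$ with $0<j<2^k$ yield $2^{k-1}-1$ distinct components inside $(0,1)$. Take
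$k=\lfloor n/K_0\rfloor$. By Remark \ref{reductions}, we can raise the dimension to $n$ and move $(0,1)$ into
$\mathcal I$, keeping $m=1$ and $D=0$.
\end{proof}

\begin{remark}
For $E>0$, one may take $\mathcal I=(0,\sqrt{2E}\,)$. This is the range $E>F^2/2$, in which the BSDE is
well-posed for all square integrable data (see \cite[Section 2]{LY2}). Thus the phenomenon is not caused by large
values of $F$.
\end{remark}

\section{An Extension}

The coefficients in Theorem \ref{thm-main} are very large. They come from the translations by $2c_l$ in
\eqref{fold}, and from $\gamma$ and $\varpi$ in Proposition \ref{single}. In this section, we allow many inputs
and ask for systems of polynomial bit size. Observe that
\begin{equation}\label{fold2}
\tau_l=\tau_{l+1}\wedge\big(2(t\wedge c_l)-\tau_{l+1}\big),\qquad t\in[0,\infty].
\end{equation}
Indeed, for $t\ges c_l$ this is \eqref{fold}, and for $t<c_l$ both sides equal $t$. Using \eqref{fold2}, we
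obtain all the $\tau_l$ by a program of length $O(k)$ and weight $O(k(k+\log L))$, with no step (c).

\medskip

Let $\varphi$ be a Boolean circuit with $k$ inputs, made of NOT gates and of binary AND and OR gates. We regard
it as a function of the integer $j=\sum_{l<k}j_l2^l$, and put $j_k=0$. Define
\[
b_l=\tau_{l+1}-(t\wedge c_l)-\frac L4,\qquad0\les l<k.
\]
Let $t=(j+\frac12)L$ with $0\les j<2^k$. By \eqref{dist}, $|\tau_{l+1}-c_l|\ges L/2$, and $\tau_{l+1}>c_l$ if and
only if $j_l\ne j_{l+1}$. If $t<c_l$, then $j_l=j_{l+1}=0$ and $b_l=-L/4$. Hence, in all cases,
\begin{equation}\label{gray}
b_l\ges\frac L4\quad\hbox{if }j_l\ne j_{l+1},\qquad\quad b_l\les-\frac L4\quad\hbox{if }j_l=j_{l+1}.
\end{equation}
Thus the signs of the $b_l$ form the Gray code of $j$. This leads to the following result.

\begin{theorem}\label{thm-circuit}
Fix a rational $E\ges0$. From a Boolean circuit $\varphi$ with $k$ inputs one can compute, in polynomial time, an
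integer $L$ and a rational system $[A,C;0,D]$ such that:

{\rm(i)} for $0\les j<2^k$, one has $2^{-(j+\frac12)L}\in\sD$ if and only if $\varphi(j)=1$;

{\rm(ii)} $[0,1]\subseteq\sD$ if $\varphi\equiv1$, and $[0,1]\cap\sD=\varnothing$ if $\varphi\equiv0$.

\noindent Consequently, for rational systems with $n$ and $m$ part of the input, deciding $\sD\ne\varnothing$ is
NP-hard, and deciding $[0,1]\subseteq\sD$ is coNP-hard.
\end{theorem}

\begin{proof}
Add $O(k)$ gates to $\varphi$ which recover $j$ from its Gray code. Evaluate the enlarged circuit on the real
numbers $b_0(t),\dots,b_{k-1}(t)$, with AND, OR and NOT replaced by minimum, maximum and change of sign. Call the
result $\psi'(t)$. For any $t\in[0,\infty]$, compare this with the Boolean evaluation on the bits
$\mathbf 1_{\{b_l(t)>0\}}$. By induction, a gate with Boolean value $1$ has real value at least
$\min_l|b_l(t)|$, and a gate with Boolean value $0$ has real value at most $-\min_l|b_l(t)|$. By \eqref{gray}, at
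$t=(j+\frac12)L$ we have $\psi'\ges L/4$ if $\varphi(j)=1$, and $\psi'\les-L/4$ otherwise. Moreover,
$\psi'\ges0$ everywhere if $\varphi\equiv1$, and $\psi'\les0$ everywhere if $\varphi\equiv0$.

Let the output of the program be $\psi'+L/8$ if $\varphi(0)=1$, and $\psi'-L/8$ if $\varphi(0)=0$. Since
$L/8\ges4\ell+1$, Corollaries \ref{sign} and \ref{accept} give (i) and (ii). The numbers $\ell$ and $L$ are linear
in the size of $\varphi$, the weight is polynomial, and all the steps (c) have $|a|\les L$. So the system is
computed in polynomial time.

Finally, $[0,1]\subseteq\sD$ if and only if $\varphi\equiv1$. By Remark \ref{reductions}(iii), two more
coordinates turn the domain into $\sD\cap(0,1)$, which is nonempty if and only if $\varphi$ is satisfiable.
\end{proof}

By Proposition \ref{uncontrolled}, both questions are decidable in polynomial time when there is no control.

\medskip

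One may still hope that, when the system is known to be weighted $L^2$-stabilizable on a whole interval, some
stabilizer is a simple function of $F$. By a {\it schedule with $J$ pieces and degree $d$} we mean a cover of
$(0,1]$ by $J$ intervals, on each of which a stabilizer at $F$ is given by a formula $U(F)/w(F)$. Here $U$ is a
matrix polynomial, $w$ is a scalar polynomial with no zero in that interval, and both have real coefficients and
degree at most $d$.

\begin{theorem}\label{thm-schedule}
Fix a rational $E\ges0$. For each $k\ges1$ one can compute, in time polynomial in $k$, a rational system
$[A,C;0,D]$ with $n,m=O(k^2)$ such that $[0,1]\subseteq\sD$, and every schedule with $J$ pieces and degree $d$
satisfies
\[
J\big[n(n+1)(d+1)+1\big]>2^k.
\]
\end{theorem}

\begin{proof}
Compute $\psi=\frac L2-\tau_0$ by means of \eqref{fold2}, and apply Proposition \ref{translation}. With
$a=4\ell+2$, give the root two edges such that
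\[
q_0(p;y,u)=2^{-a}\big[p_\ell^+u^2+p_\ell^-(y-u)^2\big].
\]
The network has $O(k^2)$ edges. Take the system of Proposition \ref{realization}. By \eqref{error},
$p_\ell^+\wedge p_\ell^-\les2^{4\ell}$, and so $\theta T_0\les1$. Thus every $F\in[0,1]$ is accepted.

Fix an initial state $x\ne0$. Let $\Theta$ be any stabilizer at $F_j=2^{-jL}$, $0\les j\les2^k$. For a process
$v$ of the closed-loop system, write $\|v\|^2=\dbE\int_0^\infty\mu|v|^2ds$. Let $p$ solve \eqref{equations} with
$\vartheta=\theta^{-1}$. The terms with $i\ne0$ in \eqref{V-} are nonnegative, so \eqref{dynkin} gives
\[
0>-V^-(x)\ges\theta^{-1}2^{-a}\big[p_\ell^+\|u_0\|^2+p_\ell^-\|y_0-u_0\|^2\big]-\|y_0\|^2.
\]
If $j$ is even, then $\theta^{-1}2^{-a}p_\ell^+\ges2^{L/2-8\ell-3}\ges4$, by \eqref{error}, \eqref{alternate} and
\eqref{L}. Hence $\|u_0\|<\frac12\|y_0\|<\|y_0-u_0\|$. If $j$ is odd, the same holds with $u_0$ and $y_0-u_0$
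exchanged. Therefore,
\begin{equation}\label{switch}
(-1)^j\big(\|y_0-u_0\|^2-\|u_0\|^2\big)>0.
\end{equation}
We have $(y_0-u_0)^2-u_0^2=y_0^2-2y_0u_0=\lan\Lambda(\Theta)X,X\ran$, with $\Lambda(\Theta)$ affine in $\Theta$.
The entries of $\cL_{F,\Theta}$ have degree at most $2$ in $(F,\Theta)$. By \eqref{rep} and Cramer's rule,
\[
\|y_0-u_0\|^2-\|u_0\|^2=\frac{\Gamma(F_j,\Theta)}{\det(-\cL_{F_j,\Theta})},
\]
where $\Gamma$ is a polynomial of degree at most $2\nu$, independent of $j$. The denominator is positive by Lemma
\ref{known}(i). Hence \eqref{switch} says that $(-1)^j\Gamma(F_j,\Theta)>0$ for every stabilizer $\Theta$ at $F_j$.

On one piece of a schedule, $w(F)^{2\nu}\Gamma(F,U(F)/w(F))$ is a polynomial of degree at most $2\nu(d+1)$, and
its sign alternates along the points $F_j$ in that piece. So the piece contains at most $2\nu(d+1)+1$ of these
$2^k+1$ points.
\end{proof}

\begin{remark}
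The results of this section concern exact stabilizability. They use values of $F$ as small as $2^{-2^kL}$, and
they say nothing about problems in which a fixed margin of stability is promised. We do not claim them for a
single input, since Proposition \ref{single} does not keep the bit size polynomial.
\end{remark}

\section{Conclusions}

For one value of $F$, the LQ problem with a recursive cost functional reduces to a classical one. We have
measured how far this is from a description for all $F$. Without control, the stabilizability domain has at most
quadratically many intervals and can be found in polynomial time. With a fixed positive number of inputs, the
largest number of intervals is $2^{\Theta(n)}$. With a growing number of inputs, nonemptiness is NP-hard, and
piecewise rational stabilizers may need exponential size. The best constant in the exponent remains open, and so
does the order of $\log\cN(n,m)$, between $n$ and $mn$, when $m$ grows with $n$.

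\end{document}
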